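\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title[Bounds for Markov Equivalence Classes on Trees]{A Short Proof of the Bounds for Markov Equivalence Classes on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A directed acyclic graph (DAG) specifies a statistical model through conditional independence relations, and the DAGs that specify the same model form a \emph{Markov equivalence class} (MEC).
Radhakrishnan, Solus, and Uhler showed that the number of MECs on a tree with $p$ nodes lies between the Fibonacci number $F_{p-1}$ (where $F_0=F_1=1$) and $2^{p-1}-p+1$, and that the path and the star attain these values.
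We replace their case analysis for the lower bound with one explicit injection, which sends the independent sets of a forest on $p-2$ nodes to MECs on the tree.
The injection is a bijection exactly when the tree is a path.
We also shorten the proof of their bounds on the size of an MEC on a tree.
All proofs start from the description of Markov equivalence by skeletons and immoralities and are otherwise self-contained.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}
A \emph{DAG model} describes a system of random variables by a directed acyclic graph (DAG) with one node for each variable.
It consists of the joint distributions in which every variable, given its parents, is independent of its other nondescendants.
Such models are a standard language for causal inference \cite{P00}.
Different DAGs may define the same model, in which case they are called \emph{Markov equivalent}.
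The \emph{skeleton} of a DAG is the graph obtained by forgetting the directions of its arrows, and an \emph{immorality} is a pair of arrows $u\to v\leftarrow w$ with $u$ and $w$ distinct and nonadjacent.
By a theorem of Verma and Pearl \cite{VP90}, Markov equivalence amounts to having the same skeleton and the same immoralities.
We take this as our definition of a \emph{Markov equivalence class} (MEC).

The number and sizes of MECs measure how much causal structure can be read from conditional independence relations.
Three counting problems have received particular attention: (1) the number of MECs on a given set of nodes, (2) the size of a given MEC, and (3) the number $M(G)$ of MECs with a given skeleton $G$.
Problem (1) is studied by computer enumeration in \cite{GP01} and asymptotically in \cite{SS22}.
For problem (2), formulae and recursions are given in \cite{HJY15}, and a polynomial-time algorithm in \cite{WBL21}.
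Problem (3) is approached through generating functions in \cite{RSU17,RSU18}, and \cite{S24} solves it in polynomial time when $G$ is a tree.

We keep the notation of \cite{RSU18}.
Thus $T$ is an undirected tree, $\T$ is an orientation of $T$, and $[\T]$ is the MEC of $\T$.
The path and the star on $p$ nodes are $I_p$ and $G_1(p-1)$, and the Fibonacci numbers are indexed by $F_0=F_1=1$ and $F_n=F_{n-1}+F_{n-2}$.
The central result of Radhakrishnan, Solus, and Uhler \cite[Theorem 3.1]{RSU18} is that every tree $T$ on $p$ nodes satisfies
$$
F_{p-1}=M(I_p)\leq M(T)\leq M(G_1(p-1))=2^{p-1}-p+1.
$$
The upper bound is a direct count, which we repeat unchanged.
The lower bound is proved there by induction on trees.
The induction starts from the trees with $p\leq5$ and splits into two cases according to where the last leaf is attached.
In each case, two families of MECs are compared with the MECs on two smaller trees.
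We know of no later proof.

In this paper, we prove the lower bound by writing the classes down.
We direct $T$ away from a leaf and then reverse the arrows entering an independent set of nodes that avoids the leaf and its neighbor.
This set can be read off from the immoralities.
The tree stays fixed, there are no cases, and MECs on different skeletons are never compared.
The only induction left is the classical Fibonacci recursion for independent sets, whose path case is also needed in \cite{RSU18} to evaluate $M(I_p)$.
It is noted in \cite{RSU18} that the theorem resembles the bounds of Prodinger and Tichy \cite{PT82} for independent sets in trees.
Our construction turns this resemblance, for the lower bound, into an implication.

The idea of encoding independent sets as MECs is not new.
For paths and cycles it is \cite[Theorem 2.1]{RSU18}, and on a path our map is that bijection, shifted by one node.
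Linusson, Restadh, and Solus \cite{LRS22} find stable set polytopes among the faces of the characteristic imset polytopes of trees, whose vertices are the MECs.
We have not been able to compare their construction with ours in detail, and we claim no priority over it.
What matters for the present proof is that immoralities are labeled by a tail rather than by their head.
Only non-leaf nodes can be heads, whereas tails provide $p-2$ labels on every tree.

The paper proceeds as follows.
In Section~\ref{sec: counts} we recall two standard counts, with proofs.
In Section~\ref{sec: number} we prove the theorem above and observe that the path and the star are the only extremal trees.
In Section~\ref{sec: size} we give a shorter proof of its companion \cite[Theorem 3.3]{RSU18}, which bounds the size of an MEC on a tree when the class has more than one member.

\section{Two Elementary Counts}
\label{sec: counts}
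In this section, we count independent sets in forests and orientations of trees without immoralities.
The first count will give the lower bound on $M(T)$, and the second the upper bound.

\subsection{Independent sets in forests}
A set of nodes is \emph{independent} if no two of its elements are adjacent.
Let $\ind(H)$ be the number of independent sets of a graph $H$, including the empty set.
The following bound goes back to \cite{PT82}.

\begin{lemma}
\label{lem: forests}
A forest $H$ on $n\geq0$ nodes has $\ind(H)\geq F_{n+1}$, with equality if $H$ is a path or has no nodes.
\end{lemma}

\begin{proof}
For $n\leq1$ both sides equal $n+1$.
For $n\geq2$, since $H$ has a node of degree at most one, there are nodes $v\neq w$ such that $v$ has no neighbor other than possibly $w$.
Counting the independent sets without $v$, and those with $v$ but without $w$, we get by induction
$$
\ind(H)\geq\ind(H-v)+\ind(H-v-w)\geq F_n+F_{n-1}=F_{n+1}.
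$$
If $H$ is a path, then $v$ is an end and $w$ is its neighbor, so both inequalities are equalities.
\end{proof}

\subsection{Rooted orientations}
Every orientation of a tree is acyclic, and any two of its arrows with a common head form an immorality.
So an orientation of a tree has no immoralities exactly when all indegrees are at most one.
An orientation is \emph{rooted at $r$} if all of its arrows point away from the node $r$.

\begin{lemma}
\label{lem: rooted}
The orientations of a tree on $n$ nodes with all indegrees at most one are its $n$ rooted orientations.
\end{lemma}

\begin{proof}
In a rooted orientation the root has indegree zero and all other nodes have indegree one.
Conversely, if the indegrees are at most one, then exactly one node $r$ has indegree zero, since they sum to $n-1$.
Following arrows backwards from any node must end at $r$, so all arrows point away from $r$.
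\end{proof}

\section{Bounding the Number of MECs on a Tree}
\label{sec: number}
We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3.1]{RSU18}}]
\label{thm: number}
Every tree $T$ on $p\geq1$ nodes satisfies
$$
F_{p-1}=M(I_p)\leq M(T)\leq M(G_1(p-1))=2^{p-1}-p+1.
$$
\end{theorem}

\begin{proof}
All terms equal $1$ when $p=1$, so let $p\geq2$.

For the upper bound we argue as in \cite{RSU18}.
By Lemma~\ref{lem: rooted}, one class contains $p$ of the $2^{p-1}$ orientations of $T$, so $M(T)\leq2^{p-1}-p+1$.
On a star, each remaining orientation is alone in its class, because its immoralities show which arrows enter the center.
Hence the star attains the bound.

For the lower bound, fix a leaf $r$, and let $H$ be the forest on $p-2$ nodes obtained by deleting $r$ and its neighbor.
For $v\neq r$, write $v'$ for the next node on the path from $v$ to $r$.
Since $r$ is a leaf, $v''$ is defined for every node $v$ of $H$.
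Given an independent set $S$ of $H$, let $\T_S$ be the orientation of $T$ with $v\to v'$ for $v\in S$, and $v'\to v$ for all other $v\neq r$.
Then for every node $v$ of $H$,
\begin{equation}
\label{eqn: decode}
v\to v'\leftarrow v''\text{ in }\T_S
\quad\Longleftrightarrow\quad
v\in S\text{ and }v'\notin S
\quad\Longleftrightarrow\quad
v\in S.
\end{equation}
So the immoralities of $\T_S$ determine $S$, and Lemma~\ref{lem: forests} gives
$$
M(T)\geq\ind(H)\geq F_{p-1}.
$$

Finally, let $T$ be a path.
Then every immorality of an orientation $\T$ has the form $v\to v'\leftarrow v''$ with $v$ in $H$.
The set $S$ of nodes $v$ for which this immorality occurs is independent, since $v\in S$ requires $v''\to v'$ while $v'\in S$ requires $v'\to v''$.
By \eqref{eqn: decode}, $\T$ is equivalent to $\T_S$.
Thus $M(I_p)=\ind(H)=F_{p-1}$.
\end{proof}

The orientation $\T_S$ may have immoralities other than those in \eqref{eqn: decode}.
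The proof never needs to know what they are.

\begin{example}
Let $T$ have edges $\{1,2\}$, $\{2,3\}$, $\{2,4\}$, $\{4,5\}$, and take $r=1$.
Then $H$ consists of the isolated node $3$ and the edge $\{4,5\}$, so $M(T)\geq\ind(H)=6$.
For $S=\{3,4\}$, the arrows of $\T_S$ are $1\to2$, $3\to2$, $4\to2$, and $4\to5$.
The immoralities $3\to2\leftarrow1$ and $4\to2\leftarrow1$ recover $S$, and the third immorality $3\to2\leftarrow4$ is ignored.
\end{example}

The cases of equality follow with little extra work.

\begin{corollary}
\label{cor: equality}
Among trees on $p$ nodes, only the path attains the lower bound of Theorem~\ref{thm: number}, and only the star attains the upper bound.
\end{corollary}

\begin{proof}
If $T$ is not a path, direct every edge towards the leaf $r$.
This orientation has no immorality of the form $v\to v'\leftarrow v''$, so it is not equivalent to any $\T_S$ with $S\neq\emptyset$.
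It has an immorality at a node of degree at least three, so it is not equivalent to $\T_\emptyset$ either.
Hence $M(T)>\ind(H)\geq F_{p-1}$.

If $T$ is not a star, it contains a path on four nodes $t,u,v,w$.
Direct $u\to v\leftarrow w$, and direct all edges outside this path away from it.
For either direction of $\{t,u\}$, the only immorality is $u\to v\leftarrow w$.
So a second class has more than one member, and $M(T)<2^{p-1}-p+1$.
\end{proof}

\section{Bounding the Size of an MEC on a Tree}
\label{sec: size}
The bounds on class size are phrased in terms of the \emph{essential graph} $\widehat{\T}$ of \cite{AMP97}.
An edge of $T$ is directed in $\widehat{\T}$ if all members of $[\T]$ agree on its direction, and is undirected otherwise.
The \emph{chain components} are the connected components of the graph formed by the undirected edges, and the \emph{directed components} are those of the graph formed by the directed edges.
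As in \cite{RSU18}, isolated nodes are not counted as components of either kind.
We call a node of indegree at least two in $\T$ a \emph{collider}.

The product formula in the next lemma is known; see \cite[Lemma 3.2]{RSU18} and \cite[Theorem 2.1]{LHL21}.
We prove it directly, in a way that also locates the colliders.

\begin{lemma}
\label{lem: class}
Let $\T$ be an orientation of a tree, and let $\tau_1,\ldots,\tau_\ell$ be the chain components of $\widehat{\T}$.
Then $\#[\T]=\prod_{i=1}^\ell|V(\tau_i)|$.
Moreover, every directed component contains a collider, and no chain component does.
\end{lemma}

\begin{proof}
Delete the arrows of $\T$ that enter colliders, and call the resulting subtrees, including single nodes, \emph{pieces}.
An orientation is equivalent to $\T$ exactly when it has the same arrows into each collider of $\T$ and at most one arrow into every other node.
By Lemma~\ref{lem: rooted}, this means that it contains the deleted arrows, is rooted on every piece, and has each collider as the root of its piece.

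So the members of $[\T]$ are obtained from $\T$ by choosing a root, freely and independently, in each piece without a collider.
Every edge of such a piece takes both directions, since either of its ends can be the root.
The chain components are therefore the pieces that have at least two nodes and no collider, and the product formula follows.
A directed edge of $\widehat{\T}$ either enters a collider or lies in a piece that contains a collider and has all of its edges directed.
In both cases its directed component contains a collider.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{RSU18}}]
\label{thm: size}
Let $\T$ be an orientation of a tree on $p$ nodes.
If $\widehat{\T}$ has $\ell>0$ chain components and $m\geq0$ directed components, then
$$
2^\ell\leq\#[\T]\leq\left(\frac{p-m}{\ell}\right)^\ell.
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: class}, there are at least $m$ colliders, and none lies in a chain component.
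So $\#[\T]$ is a product of $\ell$ numbers, each at least $2$, whose sum is at most $p-m$.
This gives the lower bound, and the inequality of arithmetic and geometric means gives the upper bound.
\end{proof}

\begin{remark}
The proof in \cite{RSU18} ends with the same inequality of means.
It reaches the estimate $\sum_i|V(\tau_i)|\leq p-m$ by encoding the incidences between the two kinds of components as a spanning tree of $K_{\ell,m}$, bounding the number of nodes in the directed components, and correcting for shared nodes.
Counting colliders replaces these three steps.
It also shows that the upper bound remains true with the number of colliders in place of $m$.
\end{remark}

We close by checking that both bounds are attained.

\begin{example}
A rooted tree on $p\geq2$ nodes has $\ell=1$, $m=0$, and class size $p$, so it attains the upper bound.
Now let $1\leq m<\ell$ and $q\geq2$.
Take $\ell$ disjoint paths on $q$ nodes, with the $i$th directed from its end $a_i$ to its end $b_i$.
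Add nodes $z_1,\ldots,z_m$, the arrows $b_i\to z_i\leftarrow a_{i+1}$ for $1\leq i\leq m$, and the arrows $a_j\to z_m$ for $m+1<j\leq\ell$.
The result is an oriented tree on $p=\ell q+m$ nodes whose colliders are the $z_i$.
By the proof of Lemma~\ref{lem: class}, its chain components are the $\ell$ paths, and its directed components are the $m$ stars centered at the $z_i$.
Its class has size $q^\ell$, which equals the upper bound, and also the lower bound when $q=2$.
\end{example}

\end{document}
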